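# Optimal Posterior Contraction in Bayesian Deconvolution of a Symmetric Unimodal Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Su et al. (2020) deconvolve a symmetric unimodal density by writing it as a mixture of uniforms and giving the mixing density a Dirichlet process mixture of Gammas prior. They prove consistency in the Wasserstein distance $\mathsf W_2$, for homoscedastic errors and a smooth target, and leave the $L_1$ distance open. We obtain contraction rates for the same posterior in $L_1$, $\mathsf W_1$ and $\mathsf W_2$, with heteroscedastic errors and no smoothness assumption. For Normal errors and a bounded target the rates are $(\log n)^{-1/2}$, $(\log n)^{-1}$ and $(\log n)^{-3/4}$, and all three are minimax. The posterior also adapts optimally to an unbounded peak. The $L_1$ result needs only a moment of some order below one, and we identify the critical order. For Laplace errors the rates are polynomial. With suitable hyperparameters and more moments, the $L_1$ rate is then minimax up to logarithms for every bounded array of error scales.

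**Some Key Words**: Deconvolution; Dirichlet process; Heteroscedasticity; Inversion inequality; Minimax rate; Unimodality

**Short title**: Optimal Unimodal Deconvolution

## 1 Introduction

Suppose that we observe $W_i=X_i+U_i$, $i=1,\ldots,n$, where the $X_i$ have an unknown density $f_0$ that is symmetric about zero and unimodal, and $U_i$ has a known distribution with scale $\sigma_i$. Estimated effect sizes in genetic association studies have this structure. There the scales vary with $i$, and $f_0$ is expected to combine a tight peak with heavy tails.

Su et al. (2020) proposed a Bayesian method for this problem, building on the uniform mixtures of Brunner and Lo (1989). Their main theorem gives posterior consistency in $\mathsf W_2$, and for Normal errors their proof yields the rate $(\log n)^{-1/2}$. That rate is attainable without any shape constraint (Dedecker and Michel, 2013), so it does not show what unimodality contributes. Their theory also assumes equal scales and a smooth, bounded $f_0$. Their Remark 2 raises the question of $L_1$ convergence and names the obstacle, which is to bound the smoothing error uniformly over the candidate densities.

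Most Bayesian deconvolution theory passes from the observed density to the latent one by an inversion inequality; see Nguyen (2013), Gao and van der Vaart (2016), Scricciolo (2018) and, for an unknown common scale, Bariletto et al. (2026). Donnet et al. (2018) give $L_2$ rates for smooth targets. The closest results on rates are those of Rousseau and Scricciolo (2024). For homoscedastic Laplace errors and a Dirichlet mixture of Normals, they obtain the $\mathsf W_1$ rate $n^{-1/5}$ in general and $n^{-(s+1)/(2s+5)}$ under Sobolev-type regularity of order $s$, up to logarithms. For monotone densities observed without error, Salomond (2014) obtains $n^{-1/3}$ up to logarithms.

Frequentist work on shape constraints under measurement error includes Anevski (2026) and Benjrada et al. (2026). The exponents in our $L_1$ rates for bounded targets are familiar from problems with one derivative (Fan, 1991), and from functions of bounded variation in white noise (del Álamo and Munk, 2019). The issue here is whether the posterior attains them.

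We show that with Normal errors the posterior of Su et al. (2020), under any of their priors, is minimax over the shape-constrained class defined below. If $f_0$ gives mass $O(h^\alpha)$ to $[-h,h]$, the $L_1$ rate is $(\log n)^{-\alpha/2}$. Given enough moments, the $\mathsf W_k$ rate is $(\log n)^{-(1+\alpha/k)/2}$ for $k=1,2$. Unimodality therefore strictly improves the Wasserstein rate. With Laplace errors and suitable hyperparameters, the $L_1$ rate ranges from $n^{-1/7}$ to $n^{-1/3}$ according to the scales. For fixed scales the $\mathsf W_1$ rate is $n^{-2/7}$, even when $f_0$ has jumps.

There are three main ingredients. The first is an inversion inequality valid for all symmetric unimodal densities, so that no sieve is needed. The second is a bound on the marginal likelihood that does not require finite Kullback–Leibler divergences. The third is a bound on posterior tails, obtained by moving mass within the Dirichlet process.

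Section 2 describes the model, Section 3 contains the results, and Section 4 discusses what remains open. Technical arguments are in the Appendix.

## 2 Model Specification

Let $\psi$ be the standard Normal density or the Laplace density $e^{-|x|}/2$. Its Fourier transform is $\widehat\psi(t)=e^{-t^2/2}$ or $(1+t^2)^{-1}$. Write $\psi_\sigma=\sigma^{-1}\psi(\cdot/\sigma)$. The data are
$$W_i=X_i+\sigma_i\varepsilon_i,$$
where all the $X_i\sim f_0$ and $\varepsilon_i\sim\psi$ are independent. The scales are known numbers in $(0,\bar\sigma]$. They may depend on $n$, while $\bar\sigma$ is fixed.

Let $u_\theta$ be the uniform density on $(-\theta,\theta)$, and put $f_G=\int u_\theta\,dG(\theta)$. Every symmetric unimodal density is $f_G$ for a probability $G$ on $(0,\infty)$ (Feller, 1971). We write $f_0=f_{G_0}$, and we generate $X_i$ from $u_{\theta_i}$ with $\theta_i\sim G_0$.

Let $\Gamma$ have the Gamma density $g_z$ with shape and rate both equal to $z$. Define
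$$\kappa_{z,\mu}(x)=E\,u_{\mu\Gamma}(x)=\frac1\mu\int_{|x|/\mu}^\infty\frac{g_z(t)}{2t}\,dt,\qquad f_{P,z}=\int\kappa_{z,\mu}\,dP(\mu).$$
The prior $\Pi$ of Su et al. (2020) is the law of $f=f_{P,z}$ when $P\sim\mathrm{DP}(m,D)$ and $z\sim\Pi_z$ are independent, with $z>1$. The likelihood ratio and its prior average are
$$\mathcal L(P,z)=\prod_{i=1}^n\frac{\psi_{\sigma_i}*f_{P,z}(W_i)}{\psi_{\sigma_i}*f_0(W_i)},\qquad Z_n=\int\mathcal L\,d\Pi .$$
The posterior is $d\Pi_n=\mathcal L\,d\Pi/Z_n$.

## 3 Theoretical Analysis

### 3.1 Goal and Background

We first control smoothed versions of $f-f_0$, and then use the shape constraint to remove the smoothing. Fix an even Schwartz function $K$ such that $\widehat K=1$ on $[-1/4,1/4]$ and $\widehat K=0$ outside $[-1/2,1/2]$. With $K_h=h^{-1}K(\cdot/h)$, set
$$S_f(h)=\|K_h*(f-f_0)\|_1,\qquad Q_f(h)=\int_{-h}^hf,\qquad N(h)=\sum_{i=1}^n\widehat\psi(\sigma_i/h)^2 .$$
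We abbreviate $Q_{f_0}$ to $Q_0$. The increasing function $N(h)$ is the effective sample size at resolution $h$. Let $\mathcal H_n=\{2^{-j}:j\ge0\}\cap[1/n,1]$.

The Wasserstein distance is given by $\mathsf W_k^k(f,f_0)=\inf E|X-Y|^k$, the infimum being over couplings of $f$ and $f_0$. The Hellinger distance is given by $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. True probabilities and expectations are denoted by $\mathbb P_0$ and $\mathbb E_0$.

The symbol $\lesssim$ means inequality up to a constant, and $\preceq$ means inequality up to a constant times a power of $\log n$. Constants may depend on the prior, on bounds for the scales, and on the class in Condition 1, but not otherwise on $f_0$. Throughout, $n$ is large.

Call a sequence of events *typical* if it holds eventually almost surely for each $f_0$ in the class, and its probability tends to one uniformly over the class. Failure probabilities that are uniformly $O(n^{-2})$ suffice. We say that the posterior *concentrates on* $A_n$ if, on typical events, $\Pi_n(A_n^c)$ is bounded by a fixed null sequence. Then $\Pi_n(A_n^c)\to0$ almost surely, and $\sup_{f_0}\mathbb E_0\Pi_n(A_n^c)\to0$.

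### 3.2 Posterior Contraction for the Smoothed Density

**Condition 1.** For some $\alpha\in(0,1]$ and $q,L>0$, $f_0$ belongs to the class $\mathcal F(\alpha,q,L)$ of symmetric unimodal densities with $Q_f(h)\le Lh^\alpha$ for all $h>0$ and $\int|x|^qf\le L$.

**Condition 2.** (i) For some $a_0,a_1>0$, $D$ has a density $d(x)\gtrsim e^{-\omega(x)}$ on $(0,\infty)$, where $\omega(x)=x^{-a_0}+x^{a_1}$. (ii) For some $b,C>0$ and all large $x$, $\Pi_z([x,2x])\ge\exp\{-Cx^b(\log x)^C\}$.

**Condition 3.** $q>a_1/(1+a_1)$.

Bounded densities correspond to $\alpha=1$, and smaller $\alpha$ allows a pole of order $|x|^{\alpha-1}$. Every prior in Condition 3 of Su et al. (2020) satisfies our Condition 2 with $b=1/2$. Their targets are bounded with finite variance, so they satisfy Conditions 1 and 3. So does the Cauchy density, whatever the value of $a_1$.

One consequence of Condition 1 will be used several times. Put $x_0=(4L)^{-1/\alpha}$ and $x_1=(4L)^{1/q}$. At least half of the mass lies in $x_0<|x|\le x_1$, so
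$$f(x_0)\ge1/(4x_1)\quad\text{for all }f\in\mathcal F(\alpha,q,L).\tag{1}$$

**Theorem 1.** *Under Conditions 1–3 and for either error law, there is $\gamma>0$ such that the posterior concentrates on*
$$\Big\{f:\ S_f(h)^2\le\frac{n^{1-\gamma}}{hN(h)}\ \text{ for all }h\in\mathcal H_n\Big\}.$$

*Proof.* Let $R_n=1$ if $q\ge2$, and $R_n=n^{1/(1+2q)}$ otherwise. Suppose that $\Lambda_n\ge\log n$ is non-random and that $Z_n\ge e^{-\Lambda_n}$ is typical. Lemma A.1 shows that the posterior then concentrates on
$$S_f(h)^2\lesssim(\Lambda_n+R_n/h)/N(h)\quad\text{for all }h\in\mathcal H_n.\tag{2}$$
By Lemma A.3 we may take $\Lambda_n=n^{1-c}$ for some $c>0$. ∎

### 3.3 Posterior Contraction for the Latent Density

For a symmetric unimodal density, the $L_1$ modulus of continuity is determined by the mass near zero. That mass can in turn be bounded from a smoothed version of the density. This gives the next inequality, which is proved in Appendix A.2.

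**Lemma 1.** *There is a constant $C$, depending only on $K$, such that for all symmetric unimodal densities $f,f_0$ and all $h>0$,*
$$\|f-f_0\|_1\le C\{Q_0(h)+S_f(h)\}.\tag{3}$$
*Moreover, for $k\in\{1,2\}$, dyadic $h\le1$ and $R\ge1$,*
$$\mathsf W_k^k(f,f_0)\le C\Big\{h^kQ_0(h)+\sum_ss^kS_f(s)+R^kS_f(1)+\int_{|x|>R}|x|^k(f+f_0+|K|)\Big\},\tag{4}$$
*where the sum is over dyadic $s\in[h,1]$.*

**Remark 1.** Let $p=\psi_\sigma*f$ and $p_0=\psi_\sigma*f_0$. By (A.3) below, $S_f(h)\lesssim\|p-p_0\|_1/\widehat\psi(\sigma/h)$. If $f_0$ is bounded and $\|p-p_0\|_1$ is small, (3) therefore gives
$$\|f-f_0\|_1\lesssim\{-\log\|p-p_0\|_1\}^{-1/2}\ \ \text{(Normal)},\qquad\|f-f_0\|_1\lesssim\|p-p_0\|_1^{1/3}\ \ \text{(Laplace)}.$$
Nothing is required of $f$ except its shape. This is the $L_1$ inversion inequality sought in Remark 2 of Su et al. (2020).

Wasserstein distances also require control of the tails of $f$.

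**Condition 4** (for a given $k\in\{1,2\}$)**.** For some $a_1'\in(0,a_1]$, $d(x)\lesssim\exp(-x^{a_1'})$ as $x\to\infty$, and
$$\xi_k:=\frac q{q+a_1}-\frac k{a_1'}\min\Big(1,\frac{a_1}q\Big)>0 .$$

This condition implies $q>k$. For each prior of Su et al. (2020) it holds once $q$ is large. It also holds whenever $a_1'>2+2a_1/q$. Their consistency proof requires at least $a_1'>5/2+5a_1/\rho_1$, where their $f_0$ has a finite moment of order $\rho_1$. Their setting is therefore covered.

**Lemma 2.** *Under Conditions 1–4 and for either error law, the posterior concentrates on*
$$\Big\{f:\ \int_{|x|>R}|x|^kf\preceq R^{k-q}+n^{-\xi_k}\ \text{ for all }R\ge1\Big\}.$$

The proof is in Appendix A.3. We can now state the main result.

**Theorem 2.** *Let the errors be Normal and assume Conditions 1–3. There are $c,M>0$ with the following property. Suppose that $n^{-c}\le s_n\le\bar\sigma$ and that at least $n^{1-c}$ of the scales are at most $s_n$. Put $\delta_n=s_n(\log n)^{-1/2}$. Then the posterior concentrates on*
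$$\|f-f_0\|_1\le MQ_0(\delta_n).$$
*If Condition 4 also holds, $c$ and $M$ can be chosen so that it concentrates on*
$$\mathsf W_k(f,f_0)\le M\delta_nQ_0(\delta_n)^{1/k}.$$

*Proof.* Choose $h\in\mathcal H_n$ with $2\gamma^{-1/2}\delta_n\le h<4\gamma^{-1/2}\delta_n$. Then $N(h)\ge n^{1-c-\gamma/4}$ and $h\ge n^{-2c}$. If $c\le\gamma/12$, Theorem 1 gives $S_f(s)\le n^{-\gamma/4}$ for all dyadic $s\in[h,1]$.

Apply Lemma 1, using $R=n^{\gamma/16}$ and Lemma 2 in (4). Since $Q_0$ is concave, $Q_0(h)\lesssim Q_0(\delta_n)$. All terms not involving $Q_0$ are $O(n^{-c'})$, with $c'>0$ not depending on $c$. By (1), $\delta_n^2Q_0(\delta_n)\gtrsim\delta_n^3\ge n^{-6c}$. Those terms are therefore absorbed if $c\le c'/6$. ∎

**Remark 2.** The choice $s_n=\bar\sigma$ is always allowed. For bounded $f_0$ it gives the three rates in the abstract. The prior involves neither $\alpha$ nor $s_n$, so the posterior adapts both to the peak and to the more precise observations. Since $H^2(p,p_0)\le\|f-f_0\|_1$, consistency for the observed density follows as well.

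### 3.4 Theory for Laplace Errors

With Laplace errors the size of $\Lambda_n$ affects the exponent of the rate. We obtain a finer bound under a stronger form of Condition 3.

**Condition 3′.** $\alpha=1$, $a_0\le1/2$ and $q\ge4+7a_1$.

**Lemma 3.** *Let the errors be Laplace and assume Conditions 1, 2 and 3′. Let $n^{1/7}\lesssim J\le n$, and let $z_0\to\infty$ with $z_0\le n^4$. On typical events,*
$$-\log Z_n\preceq J+z_0^b+\sum_{i=1}^n\min(J^{-2},J^{-6}\sigma_i^{-4})+\sum_{i=1}^n\min(z_0^{-1/2},z_0^{-2}\sigma_i^{-4}).$$

The proof is in Appendix A.4. Define $\delta_n^*$ as the solution of
$$\delta^3N(\delta)=1 .$$
For $h\le1$ we have $nh^4\lesssim N(h)\le n$, so $n^{-1/3}\le\delta_n^*\lesssim n^{-1/7}$. If all scales equal $\sigma$, then $\delta_n^*\asymp\max\{n^{-1/3},(\sigma^4/n)^{1/7}\}$.

**Theorem 3.** *Let the errors be Laplace and assume Conditions 1 and 2. The posterior concentrates on each of the following sets.*

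*(a) Under Condition 3, $\|f-f_0\|_1\le n^{-c}$ for some $c>0$. If Condition 4 is added, the same is true of $\mathsf W_k(f,f_0)$.*

*(b) Under Condition 3′ with $b\le1/4$, and for arbitrary scales in $(0,\bar\sigma]$, $\|f-f_0\|_1\preceq\delta_n^*$.*

*(c) Under Condition 3′ with scales bounded away from zero,*
$$\|f-f_0\|_1\preceq r_n:=n^{-\min\{1/7,\ 1/(3b+6)\}}.$$
*If also $d(x)\lesssim\exp(-x^{a_1'})$ as $x\to\infty$ and $q\ge5a_1/a_1'$, then $\mathsf W_1(f,f_0)\preceq r_n^2$ and $\mathsf W_2(f,f_0)\preceq r_n^{3/2-3/q}$.*

*Proof.* (a) Take $h\asymp n^{-\gamma/10}$. Theorem 1 gives $S_f(s)\lesssim n^{-\gamma/4}$ for dyadic $s\in[h,1]$. Apply Lemmas 1 and 2 with $R=n^{\gamma/16}$.

(b) Take $J=1/\delta_n^*$ and $z_0=J^4$. Each sum in Lemma 3 is at most $4J^{-2}N(1/J)=4J$, so $\Lambda_n\preceq J$. For dyadic $h\in[\delta_n^*,2\delta_n^*)$, (2) gives $S_f(h)\preceq\delta_n^*$. Now use (3).

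(c) Take $J=n^{1/7}$ and $z_0=n^{1/(b+2)}$, so that $\Lambda_n\preceq nr_n^6$. Since $1/r_n\le nr_n^6$, (2) gives $S_f(s)\preceq r_n^3s^{-2}$ for dyadic $s\in[r_n,1]$. The $L_1$ bound follows from (3) with $h\asymp r_n$. The additional assumptions give $\xi_k\ge7/8-2/5>3/7$. With $R=r_n^{-3/q}$, (4) and Lemma 2 then yield $\mathsf W_k^k\preceq r_n^{k+1}+r_n^{3-3k/q}$. ∎

**Remark 3.** A Gamma base measure and an inverse Gamma prior on $z-1$ satisfy Condition 2 for all $a_0,b>0$ and $a_1>1$. They therefore give the rates $\delta_n^*$ and $n^{-1/7}$. For the priors on $z$ used by Su et al. (2020), $b=1/2$, and part (c) gives $n^{-2/15}$ in $L_1$ and $n^{-4/15}$ in $\mathsf W_1$. The latter is already faster than the unconstrained minimax rate $n^{-1/5}$ (Dedecker et al., 2015).

### 3.5 Optimality

**Theorem 4.** *Fix $\alpha$ and $q$, and let $L$ be large enough. For each pair of a distance $\rho$ and a rate $\epsilon_n$ below, there is $c>0$ such that, for large $n$, every estimator $\widehat f$ satisfies*
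$$\sup_{f_0\in\mathcal F(\alpha,q,L)}\mathbb P_0\{\rho(\widehat f,f_0)\ge c\epsilon_n\}\ge c .$$

*(a) For Normal errors with all $\sigma_i\ge s_n$, and $\delta_n=s_n(\log n)^{-1/2}$, the pairs are $(L_1,\delta_n^\alpha)$ and $(\mathsf W_k,\delta_n^{1+\alpha/k})$.*

*(b) For Laplace errors with arbitrary scales, and $\alpha=1$, the pairs are $(L_1,\delta_n^*)$ and $(\mathsf W_1,(\delta_n^*)^2)$.*

A contraction rate is always attained by some point estimator (Ghosal et al., 2000, Theorem 2.5). Hence, when the scales are of a common order, no prior improves Theorem 2 over the class by more than a constant. Theorem 3(b) is optimal up to logarithms. So are the $L_1$ and $\mathsf W_1$ bounds of Theorem 3(c) when $b\le1/3$.

The threshold in Condition 3 cannot be lowered either. Below it, the largest observation can keep the shared parameter $z$ bounded, which oversmooths the whole density.

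**Theorem 5.** *Assume Condition 2, $d(x)\lesssim\exp(-x^{a_1})$ as $x\to\infty$, and a fixed common scale $\sigma$. For either error law and every $q<a_1/(1+a_1)$, there is a bounded symmetric unimodal $f_0$ with finite $q$th moment at which the posterior is inconsistent in $L_1$.*

Both theorems are proved in Appendix A.5.

## 4 Discussion

Under Normal errors, the shape constraint makes the posterior of Su et al. (2020) consistent for the density itself, and the posterior is rate optimal in all three distances over $\mathcal F(\alpha,q,L)$.

The Laplace theory is less complete. It carries logarithmic factors, and we do not claim that its $\mathsf W_2$ rate is optimal. We also do not know whether the gap between $2/15$ and $1/7$ at $b=1/2$ is due to the prior or to the proof.

For neither error law do we prove faster rates under additional smoothness. Scales that depend on $X_i$, and mixtures truncated at a fixed number of components, are outside our results.

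## References

Anevski, D. (2026). Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569.

Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Benjrada, M. E., Durot, C. and Lando, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.

Bołbotowski, K. and Bouchitté, G. (2025). Sharp inequalities between Zolotarev and Wasserstein distances in $\mathrm P_2(\mathbb R^d)$. arXiv:2511.00232.

Brunner, L. J. and Lo, A. Y. (1989). Bayes methods for a symmetric unimodal density and its mode. *Ann. Statist.* 17.

Chae, M., De Blasi, P. and Walker, S. G. (2021). Posterior asymptotics in Wasserstein metrics on the real line. *Electron. J. Stat.* 15.

Dedecker, J., Fischer, A. and Michel, B. (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. *Electron. J. Stat.* 9.

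Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* 122.

del Álamo, M. and Munk, A. (2019). Total variation multiscale estimators for linear inverse problems. arXiv:1905.08515.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* 14.

Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* 24.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1.

Gao, F. and van der Vaart, A. (2016). Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. *Electron. J. Stat.* 10.

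Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* 39.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.

Ray, K. (2013). Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.* 7.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. Henri Poincaré Probab. Stat.* 45.

Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* 52.

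Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.* 8.

Scricciolo, C. (2018). Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. *Stat. Methods Appl.* 27.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

Su, Y., Bhattacharya, A., Zhang, Y., Chatterjee, N. and Carroll, R. J. (2020). Nonparametric Bayesian deconvolution of a symmetric unimodal density. arXiv:2002.07255.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix

### A.1 Proof of Theorem 1

We start with facts about the Gamma kernel. Uniformly in $z>1$,
$$\begin{gathered}Ee^{\sqrt z|\Gamma-1|/2}\le3,\qquad g_z(t)\lesssim1\ \ (t\le1/2),\\ \kappa_{z,1}(y)\gtrsim1\ \ (|y|\le1),\qquad\kappa_{z,1}(y)\gtrsim e^{-2z|y|}\ \ (y\in\mathbb R).\end{gathered}\tag{A.1}$$
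The first holds because $Ee^{s\sqrt z(\Gamma-1)}\le e^{s^2}$ for $|s|\le1/2$. For the others, write $g_z(t)=g_z(1)t^{z-1}e^{-z(t-1)}$, where $g_z(1)\asymp\sqrt z$ by Stirling's formula. This gives the second bound directly. It also gives $g_z\gtrsim\sqrt z$ on $[1,1+z^{-1/2}]$ and $g_z(t)\gtrsim e^{-zt}$ for $t\ge1$. Integrating $g_z(t)/(2t)$ over $[1,1+z^{-1/2}]$, or over $[|y|,2|y|]$ when $|y|>1$, gives the last two.

Next, consider the events
$$\mathcal E_n=\Big\{\sum_{i=1}^n\big(\theta_i^q+|X_i|^{-\alpha/2}+|\varepsilon_i|^q\big)\le n\log n\Big\}.\tag{A.2}$$
By Condition 1 the summands have uniformly bounded means. The strong law and Markov's inequality show that $\mathcal E_n$ is typical.

#### A.1.1 Tests

We build tests from a concentrated estimator, following Giné and Nickl (2011) and Ray (2013). The weights are a variant of those of Delaigle and Meister (2008).

**Lemma A.1.** *Assume Condition 1. If $\Lambda_n\ge\log n$ and $Z_n\ge e^{-\Lambda_n}$ is typical, then the posterior concentrates on (2).*

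*Proof.* Let $K^{[s]}$ have Fourier transform $\widehat K(t)/\widehat\psi(st)$. On $|t|\le1/2$, the function $1/\widehat\psi(st)$ and its first four derivatives are $O\{1/\widehat\psi(s)\}$, uniformly in $s$. Hence
$$|K^{[s]}(x)|\lesssim(1+x^2)^{-2}/\widehat\psi(s).\tag{A.3}$$
Fix $h\in\mathcal H_n$. Put $\beta_i=\widehat\psi(\sigma_i/h)$ and $N=N(h)$, and define
$$\widehat f_h(x)=\sum_i\frac{\beta_i^2}{Nh}K^{[\sigma_i/h]}\Big(\frac{x-W_i}h\Big),\qquad T_h=\|\widehat f_h-K_h*f_0\|_1 .$$
Under any latent density $f$, the mean of $\widehat f_h$ is $K_h*f$. Thus $\mathbb E_fT_h\ge S_f(h)$ by Jensen's inequality. Changing $W_i$ changes $T_h$ by $O(\beta_i/N)$, and $\sum(\beta_i/N)^2=1/N$. The bounded differences inequality gives, for every $f$,
$$\mathbb P_f(|T_h-\mathbb E_fT_h|>t)\le2e^{-cNt^2}.$$

We next bound $\mathbb E_0T_h$. If $q\ge2$, (A.3) gives $\int(1+x^2)\operatorname{var}_0\widehat f_h(x)\,dx\lesssim1/(Nh)$. The Cauchy–Schwarz inequality then gives $\mathbb E_0T_h\lesssim(Nh)^{-1/2}$.

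If $q<2$, we still have $\int\operatorname{var}_0\widehat f_h\lesssim1/(Nh)$, so $[-R_n,R_n]$ contributes $O\{(R_n/Nh)^{1/2}\}$. By (A.3) and Markov's inequality, its complement contributes at most a constant times
$$R_n^{-q}\sum_i\beta_i/N\le R_n^{-q}(n/N)^{1/2}=(R_n/N)^{1/2}.$$

Let $t_h^2=M(\Lambda_n+R_n/h)/N$ with $M$ large. Then $\mathbb P_0(T_h>2t_h)\le e^{-5\Lambda_n}$. Also $\mathbb P_f(T_h\le2t_h)\le e^{-5\Lambda_n}$ whenever $S_f(h)>3t_h$. By Fubini's theorem and Markov's inequality,
$$\int_{S_f(h)>3t_h}\mathcal L\,d\Pi\le e^{-2\Lambda_n}$$
outside an event of probability at most $2n^{-3}$. Sum over the $O(\log n)$ values of $h$ and divide by $Z_n$. ∎

#### A.1.2 Prior Probability Bound

**Lemma A.2.** *Assume Condition 2(i). For every probability $G=\sum_{j=1}^\ell w_j\delta_{t_j}$ on $(0,\infty)$ and all data,*
$$Z_n\ge\exp\Big[-C\Big\{\ell\log(n\ell)+\sum_j\omega(t_j)\Big\}\Big]\int\mathcal L(G,z)\,d\Pi_z(z).$$

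*Proof.* Use the stick-breaking form $P=\sum_j\nu_j\delta_{\mu_j}$ (Sethuraman, 1994). Consider the event that, for all $j\le\ell$,
$$0\le\nu_j-(1-2/n)w_j\le1/(n\ell),\qquad t_j\le\mu_j\le(1+1/n)t_j .$$
With $r_j=1-\sum_{l\le j}\nu_l$, the first $\ell$ weights have joint density $m^\ell r_\ell^{m-1}\prod_{j<\ell}r_j^{-1}$. On the event $r_\ell\ge1/n$, so this density is at least $m^\ell n^{-m}$. The $\mu_j$ are independent draws from $D$, and $|\log t|\lesssim\omega(t)$. The event therefore has at least the probability given by the exponential factor.

For $\mu\ge t$, monotonicity of $\kappa_{z,1}$ gives $\kappa_{z,\mu}\ge(t/\mu)\kappa_{z,t}$. On the event we thus have $f_{P,z}\ge(1-3/n)f_{G,z}$, and so $\mathcal L(P,z)\ge e^{-6}\mathcal L(G,z)$. ∎

#### A.1.3 Marginal Likelihood Bound

**Lemma A.3.** *Under Conditions 1–3, $Z_n\ge\exp(-n^{1-c})$ is typical for some $c>0$.*

*Proof.* Put $q'=\min(q,1)$. By Condition 3 we can choose $\lambda$ with $1/q'-1<\lambda<1/a_1$. Let $R=n^\lambda$ and $\eta=n^{-\epsilon}$, with $\epsilon>0$ to be chosen. Restrict $z$ to $[\eta^{-3},2\eta^{-3}]$, and let $I=[\eta,1/\eta]$.

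For $\theta\in I$, let $\bar\theta$ be the smallest integer power of $1+\eta$ that is at least $(1+2\eta)\theta$. By Chebyshev's inequality, $|\Gamma-1|\le\eta$ with probability at least $1-\eta$. In that case $\theta\le\bar\theta\Gamma\le(1+C\eta)\theta$. Hence $\kappa_{z,\bar\theta}\ge(1-C\eta)u_\theta$, after enlarging $C$.

For $\theta\notin I$ set $\bar\theta=R$. With $\theta\sim G_0$, let $G=(1-\eta)\operatorname{Law}(\bar\theta)+\eta\delta_R$. By (A.1),
$$f_{G,z}\ge(1-C_1\eta)\int_Iu_\theta\,dG_0+\varphi,\qquad\varphi(x)=c_1\eta R^{-1}\exp(-4\eta^{-3}|x|/R).$$

Define $Y_i=1-C_1\eta$ if $\theta_i\in I$, and $Y_i=2|X_i|\varphi(X_i)$ otherwise. Unimodality gives $2|x|f_0(x)\le1$, so
$$\mathbb E_0(Y_i\mid X_i=x)f_0(x)\le f_{G,z}(x).$$
Convolve with $\psi_{\sigma_i}$ and multiply over $i$. For all $z$ in the range, this gives
$$\mathcal L(G,z)\ge\mathbb E_0\Big(\prod_iY_i\ \Big|\ W_1,\ldots,W_n\Big).$$
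By the conditional Markov inequality, the right side is at least $n^{-2}\prod_iY_i$ except with probability $n^{-2}$.

On $\mathcal E_n$, at most $(\eta^q+\eta^{\alpha/2})n\log n$ of the $\theta_i$ fall outside $I$, because $|X_i|\le\theta_i$. On the same event $\min|X_i|\ge n^{-C}$ and $\sum|X_i|\lesssim(n\log n)^{1/q'}$. Therefore
$$-\sum_i\log Y_i\preceq n(\eta+\eta^q+\eta^{\alpha/2})+\eta^{-3}n^{1/q'-\lambda}.$$
The measure $G$ has $O(\eta^{-1}\log n)$ atoms. Lemma A.2 and Condition 2(ii) add to $-\log Z_n$ a term
$$\preceq\eta^{-1-\max(a_0,a_1)}+n^{\lambda a_1}+\eta^{-3b}.$$
For small $\epsilon$, every exponent of $n$ in the last two displays is below one. ∎

### A.2 Proof of Lemma 1

For $y>0$, the difference $f(x-y)-f(x)$ is nonnegative when $x>y/2$ and nonpositive when $x<y/2$. Consequently
$$\|f(\cdot-y)-f\|_1=2Q_f(|y|/2).$$
Concavity gives $Q_f(th)\le\max(1,t)Q_f(h)$. Hence $\|f-K_h*f\|_1\lesssim Q_f(h)$, and likewise for $f_0$.

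To bound $Q_f(h)$, let $\chi(x)=\{\sin(x/8)/(x/8)\}^2$. Then $0\le\chi\le1$, $\chi\ge1/2$ on $[-1,1]$, and $\widehat\chi$ is supported in $[-1/4,1/4]$. The last property gives $K_h*\chi(\cdot/h)=\chi(\cdot/h)$. Therefore
$$\tfrac12Q_f(h)\le\int\chi(x/h)f\le S_f(h)+\int\chi(x/h)f_0\le S_f(h)+Q_0(h)+hf_0(h)\|\chi\|_1 .$$
Since $2hf_0(h)\le Q_0(h)$, the triangle inequality proves (3).

For (4) we may assume finite $k$th moments. If $g$ is even with integral zero, let $I^kg$ be its $k$-fold primitive from $-\infty$. Then $|I^kg(x)|=|\int_{|x|}^\infty(y-|x|)^{k-1}g(y)\,dy|$, so
$$\|I^kg\|_1\le\int|x|^k|g|.\tag{A.4}$$

Put $\Delta=f-f_0$. We have $\mathsf W_1=\|I^1\Delta\|_1$ and $\mathsf W_2^2\le4\|I^2\Delta\|_1$. The second relation is Rio's inequality (Rio, 2009; see Bołbotowski and Bouchitté, 2025, for the constant), and we recall a short proof.

Let $A$ and $B$ be the two quantile functions. Both are increasing, so $(A-B)/2=\varphi\{(A+B)/2\}$ for some 1-Lipschitz $\varphi$. A primitive $\Phi$ of $\varphi$ then satisfies $\Phi(A)-\Phi(B)\ge(A-B)^2/4$. Integration gives $\mathsf W_2^2/4\le\int\Phi\Delta=\int\varphi'\,I^2\Delta$, as required.

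The measure $\delta_0-K$ has mass zero, mean zero and rapidly decreasing tails. Its first two primitives are thus integrable. By scaling,
$$\|I^kg-K_s*I^kg\|_1\lesssim s^k\|g\|_1.\tag{A.5}$$
Since $K_{2s}*K_s=K_{2s}$, we have the telescoping sum over dyadic $s$
$$I^k\Delta=(\delta_0-K_h)*I^k\Delta+\sum_{h\le s<1}(\delta_0-K_{2s})*I^k(K_s*\Delta)+I^k(K*\Delta).$$
By (A.4) and (A.5),
$$\|I^k\Delta\|_1\lesssim h^k\|\Delta\|_1+\sum_{h\le s<1}s^kS_f(s)+\int|x|^k|K*\Delta| .$$
Bound the first term by (3). In the last integral, the region $|x|\le2R$ contributes at most $(2R)^kS_f(1)$. On its complement use
$$|x+y|^k1_{\{|x+y|>2R\}}\le2^k\big(|x|^k1_{\{|x|>R\}}+|y|^k1_{\{|y|>R\}}\big).$$
This proves (4). ∎

### A.3 Proof of Lemma 2

For direct observations, Chae et al. (2021) study the role of tails in Wasserstein posterior convergence. Our argument compares likelihoods after moving mass, in the spirit of the gradient condition for mixture likelihoods (Lindsay, 1983).

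We use a standard identity for the Dirichlet process (Ferguson, 1973; Sethuraman, 1994). If $V\sim\mathrm{Beta}(1,m)$ is independent of $P$, then for $\phi\ge0$,
$$E\int\phi(\mu,P)\,dP(\mu)=\int E\,\phi\{\mu,(1-V)P+V\delta_\mu\}\,dD(\mu).\tag{A.6}$$
We work on $\mathcal E_n$, where $\sum|W_i|^q\lesssim n\log n$.

*Step 1: comparing kernels.* We claim that there is $A>8$ such that, for $r\ge r_0:=\max(1,\bar\sigma)$ and all $z$ and $i$,
$$\psi_{\sigma_i}*\kappa_{z,\mu}(w)\le\tfrac1{16}\,\psi_{\sigma_i}*\kappa_{z,\mu'}(w)\quad\text{if }|w|\le r,\ \mu'\in[4r,8r],\ \mu\ge Ar.\tag{A.7}$$
For $|y|\le1/2$ and $t\ge1$, (A.1) gives
$$\kappa_{z,1}(y/t)\le\kappa_{z,1}(y)+C\log t\le(1+C'\log t)\kappa_{z,1}(y).$$
Taking $t=\mu/\mu'$ and $A$ large, we obtain $\kappa_{z,\mu}\le\kappa_{z,\mu'}/32$ on $[-2r,2r]$. This interval carries at least half the mass of $\psi_{\sigma_i}(w-\cdot)$. Since $\kappa_{z,\mu}$ is symmetric unimodal, the interval also accounts for at least half of the left side of (A.7). The claim follows.

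*Step 2: moderate values of $\mu$.* Let $P_1$ and $P_2$ be the restrictions of $P$ to $(0,Ar]$ and $(Ar,\infty)$, and let $\pi$ be the mass of $P_2$. Draw $V$ and $\mu'\sim D$ independently, and set
$$P^\flat=\frac{P_1+P_2/2}{1-\pi/2},\qquad P'=(1-V)P^\flat+V\delta_{\mu'} .$$
Here $\pi\sim\mathrm{Beta}(m_2,m-m_2)$ with $m_2=mD(Ar,\infty)$, independently of the normalized restrictions. The density of $\pi/(2-\pi)$ relative to that of $\pi$ is $2^{m_2}(1+y)^{-m}\le2^m$. Together with (A.6), this shows that $E\mathcal L(P',z)\le2^mZ_n$.

Suppose that $V\in[\pi/16,\pi/8]$ and $\mu'\in[4r,8r]$. Then $\rho=(1-V)/(1-\pi/2)$ lies in $[e^{\pi/4},2]$. Let $p_1$ and $p_2$ be the contributions of $P_1$ and $P_2$ to the density at $W_i$. If $|W_i|\le r$, (A.7) shows that the new atom contributes at least $p_2$. The density under $P'$ is then at least
$$\rho p_1+(\rho/2+1)p_2\ge\rho(p_1+p_2).$$
For the other observations it is at least $\rho(p_1+p_2)/2$. With $n_r=\#\{i:|W_i|>r\}$, we conclude that $\mathcal L(P',z)\ge e^{n\pi/4}2^{-n_r}\mathcal L(P,z)$.

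Given $P$, the restrictions on $(V,\mu')$ have probability at least $c\pi\exp(-Cr^{a_1})$. Hence, for every $\tau>0$,
$$\Pi_n(\pi>\tau)\lesssim\tau^{-1}\exp(Cr^{a_1}+n_r-n\tau/4).$$
Let $r_*=n^{1/(q+a_1)}$. For $r_0\le r\le r_*$ we have $r^{a_1}\le nr^{-q}$ and $n_r\lesssim nr^{-q}\log n$. If $\tau$ is a large multiple of $r^{-q}\log n$, the bound is at most $1/n$. A union bound over dyadic $r$ shows that the posterior concentrates on
$$P(t,\infty)\lesssim(t^{-q}+r_*^{-q})\log n\quad\text{for all }t>0.\tag{A.8}$$

*Step 3: large values of $\mu$.* We find $B\preceq n^{\min(1,a_1/q)/a_1'}$ for which the posterior mean $\mathcal M$ of $\int_{\mu>B}\mu^kdP$ is typically at most $n^{-2}$. Note that $\int_B^\infty\mu^kdD\lesssim\exp(-B^{a_1'}/2)$.

If $q\le a_1$, take $B=n^{1/a_1'}$. Then $\mathbb E_0(Z_n\mathcal M)=\int_B^\infty\mu^kdD\lesssim e^{-n/2}$. Markov's inequality and Lemma A.3 give the assertion.

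If $q>a_1$, take $r=C(n\log n)^{1/q}\ge\max|W_i|$. Put $\Theta(\mu)=E\mathcal L\{(1-V)P+V\delta_\mu,z\}$. By (A.6),
$$Z_n=\int\Theta\,dD,\qquad Z_n\mathcal M=\int_B^\infty\mu^k\Theta\,dD.$$
By (A.7), $\Theta(\mu)\le\Theta(\mu')$ when $\mu\ge Ar$ and $\mu'\in[4r,8r]$. So $\Theta(\mu)\le Z_n/D[4r,8r]$ for $\mu\ge Ar$. For $B\ge Ar$ this gives $\mathcal M\lesssim\exp(Cr^{a_1}-B^{a_1'}/2)$. Take $B$ to be a large multiple of $r^{a_1/a_1'}$.

*Step 4: conclusion.* By Step 3 and Markov's inequality, the posterior concentrates on $\int_{\mu>B}\mu^kdP\le1/n$. Integrating (A.8) up to $B$ gives, for all $t>0$,
$$\int_{\mu>t}\mu^kdP\preceq t^{k-q}+B^kr_*^{-q}+1/n\preceq t^{k-q}+n^{-\xi_k}.$$
A draw from $f_{P,z}$ is bounded in absolute value by $\mu\Gamma$, where $\mu\sim P$. Apply the last bound with $t=R/\Gamma$, multiply by $\Gamma^k$, and average over $\Gamma$. The moments of $\Gamma$ are bounded uniformly in $z$ by (A.1), so the lemma follows. ∎

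### A.4 Proof of Lemma 3

In this section $\psi$ is the Laplace density.

**Lemma A.4.** *Let $f\in\mathcal F(1,q,L)$ and $\sigma\le\bar\sigma$. Let $e=\zeta''$, where $\zeta$ has compact support and a Lipschitz derivative. Then*
$$\int\frac{(\psi_\sigma*e)^2}{\psi_\sigma*f}\lesssim\min\Big(\int\frac{e^2}f,\ \sigma^{-4}\int\frac{\zeta^2}f\Big).$$

*Proof.* The Cauchy–Schwarz inequality gives $(\psi_\sigma*e)^2\le(\psi_\sigma*f)\{\psi_\sigma*(e^2/f)\}$, which proves the first bound.

For the second, use the identity $\psi_\sigma*e=\sigma^{-2}(\psi_\sigma*\zeta-\zeta)$. The term $\psi_\sigma*\zeta$ is handled as before. For the term $\zeta$ it suffices to show that $\psi_\sigma*f\gtrsim f$. The error falls in $[0,x_0]$ with probability bounded below, so $\psi_\sigma*f(x)\gtrsim f\{\max(x,x_0)\}$ for $x\ge0$. By (1) and $f\le L/2$, this is $\gtrsim f(x)$. ∎

**Lemma A.5.** *For all $z>1$ and $\theta,\sigma>0$,*
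$$H^2(\psi_\sigma*\kappa_{z,\theta},\psi_\sigma*u_\theta)\lesssim\min\{z^{-1/2},\ z^{-2}(1+\theta/\sigma)^4\}.$$

*Proof.* The first bound follows from $\|\kappa_{z,\theta}-u_\theta\|_1\le2E|\Gamma-1|\le2z^{-1/2}$. For the second, scale to $\sigma=1$. We may assume $\theta\le\sqrt z/4$, since the bound is otherwise trivial.

Fix $w$ and let $F(t)=\psi*u_t(w)=\frac12\int_{-1}^1\psi(w-tv)\,dv$. Since $|\psi'|\le\psi$, we have $|F'|\le F$. Also $(2tF)'=\psi(w+t)+\psi(w-t)$, so $|(tF)''|\le(tF)'\le(1+t)F$. It follows that $|F''|\le(1+3/t)F$.

Now use Taylor's formula with integral remainder, together with $F(t)\le e^{|t-\theta|}F(\theta)$ and $y\log y-y+1\le(y-1)^2$. This gives
$$|F(\theta\Gamma)-F(\theta)-\theta(\Gamma-1)F'(\theta)|\le F(\theta)\,e^{\theta|\Gamma-1|}(\theta^2/2+3\theta)(\Gamma-1)^2 .$$
Take expectations and use (A.1). We obtain $|EF(\theta\Gamma)/F(\theta)-1|\lesssim(1+\theta)^2/z$ uniformly in $w$, which implies the second bound. ∎

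*Proof of Lemma 3.* Condition 2(i) persists when $a_0$ is increased, so we take $a_0=1/2$. Put $R=(n\log n)^{1/q}$ and $\tau=J^{-2}$. Since $q>7a_1$, we have $\omega\lesssim J$ on $[\tau,R]$.

*Step 1: truncation.* With $\theta\sim G_0$, let
$$G_1=(1-n^{-2})\operatorname{Law}\{\min(\theta,R)\}+n^{-2}\delta_R,\qquad f_1=f_{G_1}.$$
Then $\|f_1-f_0\|_1\lesssim1/n$ and $f_1\in\mathcal F(1,q,L+1)$. On $(0,R)$, the values of $\log f_1$ lie in an interval of length $O(\log n)$. With $d\nu=dG_1/(2\theta)$, we have $f_1(x)=\nu(|x|,\infty)$.

*Step 2: discretization.* We use a local form of the moment matching of Ghosal and van der Vaart (2001). Split $[\tau,R]$ into $O(\log n)$ blocks $[y,y']$ with $y'\le2y$. For the block starting at $y$, put $\epsilon_y=\omega(y)/J\lesssim1$. Cut the block at spacing $\epsilon_yy$, and also where the monotone function $\log f_1$ crosses a multiple of $\epsilon_y$. This produces $O(\epsilon_y^{-1}\log n)$ open cells $I$, each with
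$$|I|\le\epsilon_yy,\qquad\nu(I)\lesssim\epsilon_y\inf_If_1 .$$

Keep the mass of $\nu$ at all endpoints of cells. On each $I$, replace $\nu$ by a positive measure with at most three atoms in the closure of $I$ and the same moments of orders $0,1,2$. Carathéodory's theorem provides such a measure. Multiply by $2\theta$ to return to a mixing measure; matching the first moment preserves its mass. Finally, move the $G_1$-mass of $(0,\tau)$ to $\tau$. Call the resulting probability $G$.

Its atoms $t_j$ satisfy $\sum_j\omega(t_j)\lesssim J(\log n)^2$. As $\omega\ge1$, this also bounds their number. Outside $(0,\tau)$ mass moves only within blocks, so $\int\theta^4dG\lesssim1$.

*Step 3: approximation error.* Let $e=f_G-f_1$ and $\zeta(x)=\int_{|x|}^\infty(y-|x|)e(y)\,dy$. Moment matching gives $|e|\le\nu(I)$ on $I$, and $\int_Ie=\int_Iy\,e(y)\,dy=0$. Also $\int_0^\tau e=0$. Hence $\zeta''=e$, and only the cell containing $|x|$ contributes to $\zeta(x)$. For almost all $\tau<|x|<R$,
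$$|e(x)|\lesssim J^{-1}\omega(|x|)f_1(x),\qquad|\zeta(x)|\lesssim J^{-3}x^2\omega(|x|)^3f_1(x).$$
On $(-\tau,\tau)$ we have $|e|\lesssim1$, $|\zeta|\lesssim\tau^2$ and, by (1), $f_1\gtrsim1$. Since $f_1$ is bounded and $q\ge4+6a_1$,
$$\int e^2/f_1\lesssim J^{-2}\log n,\qquad\int\zeta^2/f_1\lesssim J^{-6}.$$

Now apply Lemmas A.4 and A.5, the joint convexity of $H^2$, and the triangle inequality. For $z\in[z_0,2z_0]$ and $\sigma\le\bar\sigma$,
$$H^2(\psi_\sigma*f_{G,z},\psi_\sigma*f_0)\preceq n^{-1}+\min(J^{-2},J^{-6}\sigma^{-4})+\min(z_0^{-1/2},z_0^{-2}\sigma^{-4}).\tag{A.9}$$

*Step 4: the likelihood.* Let $\tilde f_0=f_01_{[-R,R]}$, $T=n^3$ and $t=1/\log T$. Since $G\{R\}\ge n^{-2}$, (A.1) gives $\tilde f_0\le Tf_{G,z}$. Write $p$, $p_0$ and $\tilde p_0$ for the convolutions of $\psi_{\sigma_i}$ with $f_{G,z}$, $f_0$ and $\tilde f_0$. From $\tilde p_0\le\min(p_0,Tp)$ we get
$$\int\tilde p_0(p_0/p)^t\le\int p_0\min(p_0/p,T)^t\le1+9H^2(p,p_0).$$
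The second inequality follows by putting $v=(p/p_0)^{1/2}$ in
$$\min(v^{-2},T)^t\le1-2t(v-1)+8(v-1)^2 .$$
This holds for $v\ge1/2$ by Taylor's formula. It holds for $v<1/2$ because $T^t<3$.

Let $\Xi$ be the supremum over $z\in[z_0,2z_0]$ of the sum of these $n$ squared Hellinger distances. Let $\bar{\mathcal L}$ be the average of $\mathcal L(G,z)$ under $\Pi_z$ conditioned on that interval. Jensen's inequality and independence give
$$\mathbb E_0\big[\bar{\mathcal L}^{-t}1\{\max_i|X_i|\le R\}\big]\le e^{9\Xi}.$$
On $\mathcal E_n$ we have $\max|X_i|\le R$. Thus $-\log\bar{\mathcal L}\le(9\Xi+2\log n)/t$ on $\mathcal E_n$, outside an event of probability $n^{-2}$. Combining this with (A.9), Lemma A.2 and Condition 2(ii) completes the proof. ∎

### A.5 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We use the two-point method and Assouad's lemma (Tsybakov, 2009, Chapter 2). Let $f_*(x)=e^{-|x|}/2$.

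(a) Let $g$ be the density proportional to $(1+|x|)^{-q-2}$. Choose a nonzero even Schwartz function $\eta$ whose Fourier transform is supported in $1\le|t|\le2$. Scale it so that $|\eta|\le g$ and $|\eta'|\le|g'|$. With $\delta=\delta_n/3$, put
$$f_\pm(x)=(1-\delta^\alpha)f_*(x)+\delta^{\alpha-1}(g\pm\eta)(x/\delta).$$
These are symmetric unimodal densities with bounded $q$th moments. Moreover
$$Q_{f_\pm}(h)\le\min(1,h)+\delta^\alpha\min(1,Ch/\delta)\lesssim h^\alpha.$$
So both belong to the class when $L$ is large.

The inequality $\|v\|_1\lesssim\|\widehat v\|_2+\|\widehat v\,'\|_2$ gives $\|\psi_s*\eta\|_1\lesssim e^{-s^2/4}$. Since $\sigma_i/\delta\ge3\sqrt{\log n}$, the two laws of the sample are at total variation distance $O(n^{-5/4})$.

It remains to bound the separation. Clearly $\|f_+-f_-\|_1\asymp\delta^\alpha$. As $\eta$ is analytic, there is a Lipschitz $\varphi$ supported in $[-1,1]$ with $\int\varphi\eta\ne0$. For any coupling $(X,Y)$ of $f_+$ and $f_-$, Hölder's inequality gives
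$$\delta^\alpha\lesssim E|\varphi(X/\delta)-\varphi(Y/\delta)|\lesssim\delta^{-1}(E|X-Y|^k)^{1/k}\{Q_{f_+}(\delta)+Q_{f_-}(\delta)\}^{1-1/k}.$$
Hence $\mathsf W_k(f_+,f_-)\gtrsim\delta^{1+\alpha/k}$, and (a) follows.

(b) Put $\delta=\delta_n^*$ and $\ell=\lfloor1/\delta\rfloor$. Let $v\ne0$ be smooth with compact support in $(0,1)$. For $\epsilon\in\{-1,1\}^\ell$ define
$$f_\epsilon(x)=f_*(x)+c_0\delta\sum_{j=1}^\ell\epsilon_j\,v''(|x|/\delta-j+1).$$
For small $c_0$ these densities belong to the class and are bounded below on $[-1,1]$. Their $L_1$ and $\mathsf W_1$ distances equal the Hamming distance times constant multiples of $\delta^2$ and $\delta^3$, respectively.

By Lemma A.4, the Kullback–Leibler divergence between the sample laws at neighbouring vertices is at most
$$Cc_0^2\sum_i\min(\delta^3,\delta^7\sigma_i^{-4})\le4Cc_0^2\delta^3N(\delta)=4Cc_0^2 .$$
Assouad's lemma shows that every estimator of $\epsilon$ has expected Hamming loss $\gtrsim\ell$ at some vertex. The loss is at most $\ell$, so it is $\gtrsim\ell$ with probability bounded below. Apply this to the vertex nearest to $\widehat f$. ∎

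*Proof of Theorem 5.* Put $\beta=a_1/(1+a_1)$ and fix $\lambda\in(q,\beta)$. Let $G_0$ be the equal mixture of $\delta_1$ and the Pareto law with survival function $x^{-\lambda}$ on $[1,\infty)$. Then $f_0$ is bounded, has a finite $q$th moment, and jumps by $1/4$ at $x=1$.

Let $M=n^{1/\lambda}$ and $R=M^{1-\beta}$. Note that $R^{a_1}=M^\beta$ and $n\log n=o(M^\beta)$. We have $\mathbb P_0(|W_1|>x)\asymp x^{-\lambda}$ for large $x$, with $\lambda<1$. Hence $\sum|W_i|/M$ is tight, and for large $C_1$ the event
$$\max_i|W_i|\ge M,\qquad\sum_i|W_i|\le C_1M$$
has probability bounded away from zero. We work on this event and write $p=\psi_\sigma*f_{P,z}$.

Apply Lemma A.2 with $G=\delta_R$, and with $z$ in a fixed bounded interval of positive prior mass. There (A.1) gives $\psi_\sigma*\kappa_{z,R}(w)\gtrsim R^{-1}e^{-C|w|/R}$. Hence
$$\int\prod_ip(W_i)\,d\Pi\ge\exp(-C_2M^\beta).$$

Now suppose that $z>z_1$ and $|w|\ge M$. By (A.1), for any $A>0$ the prior mean of $p(w)$ given $z$ is at most a constant times
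$$\psi_\sigma(M/2)+D(AR,\infty)+\exp\big[-\sqrt{z_1}\,\{M^\beta/(2A)-1\}/2\big].$$
Choose the constant $A$, and then the constant $z_1$, so large that this is $O\{\exp(-2C_2M^\beta)\}$. Use this bound for the largest observation, and bound each of the other $n-1$ factors by $\|\psi_\sigma\|_\infty$. It follows that $\Pi_n(z>z_1)\to0$ on the event.

For $z\le z_1$ we have
$$|f_{P,z}'(x)|\le\sup_t\,tg_z(t)/(2x^2)\lesssim\sqrt{z_1}/x^2.$$
These densities are uniformly Lipschitz on $[1/2,2]$. Because $f_0$ jumps at $1$, their $L_1$ distance from $f_0$ is bounded away from zero. The posterior is therefore inconsistent. ∎
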